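\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ZZ}{\mathscr{Z}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\medskip\noindent\underline{\textbf{#1}}}

\title{An elementary derivation of the maximal deviation distribution\\ for projection estimates of L\'evy densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the results of Konakov and Panov on the maximal deviation of projection estimates of a L\'evy density: the Gaussian tail asymptotics, the Gumbel limit, and the approximation by accompanying laws at a polynomial rate. The proof uses neither strong approximation nor the extreme value theory of Gaussian processes. The first is replaced by one differential inequality, the second by an observation about a curve in the unit ball. The polynomial rate is obtained in the uniform metric, simultaneously for the trigonometric, Legendre and Haar bases. Several points in the original statements are corrected.
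\end{abstract}

\tableofcontents

\section{Introduction}

Let $X_t$ be a real L\'evy process whose L\'evy measure $\nu$ has a density $s$, and suppose that $X_0,X_\Delta,\dots,X_{n\Delta}$ are observed. In the \emph{high-frequency} regime, $\Delta\to0$ and $T=n\Delta\to\infty$. The increments that fall into a window $D$ away from the origin then behave like jumps, and $s$ can be estimated by a projection estimate $\hat s_n$ built on a partition of $D$ into $m$ cells. To construct confidence bands one needs the laws of the maximal deviation and of its random part,
\[
\DD_n:=\sup_{x\in D}\frac{|\hat s_n(x)-s(x)|}{\sqrt{s(x)}},
\qquad
\ZZ_n:=\sup_{x\in D}\frac{|\hat s_n(x)-\E\hat s_n(x)|}{\sqrt{s(x)}}.
\]

Following the scheme of Bickel and Rosenblatt \cite{BR}, Figueroa-L\'opez \cite{FL} proved a Gumbel limit theorem for piecewise constant and piecewise linear estimates. Konakov and Panov \cite{KP} treated Legendre polynomials of any degree, trigonometric polynomials and Haar wavelets. For the trigonometric basis they also proposed accompanying laws with a polynomial rate. Their argument has two parts. The Koml\'os--Major--Tusn\'ady coupling, followed by a chain of further approximations, leads to a Gaussian process. Its supremum is then studied basis by basis, using the Pickands theorem, the double sum method and a refined expansion from \cite{Pit}. Later Konakov, Panov and Piterbarg \cite{KPP} found the Legendre tail with an exponentially smaller remainder, by the Rice method and general tail inequalities for Gaussian fields, and applied it to probability densities. For spectral estimates of L\'evy densities, Kato and Kurisu \cite{KK} developed bootstrap bands, which bypass the limit law.

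Our purpose is to make both parts of the argument elementary. For the first part, we make the cells independent by Poissonization. On each cell the estimate is then a compound Poisson vector of fixed dimension. After a small noise with exponential tails is added, Taylor's formula and Gronwall's inequality compare this vector with a Gaussian one, on all Borel sets and with a small \emph{relative} error. For the second part, we note that the Gaussian process is the scalar product of a normal vector with a point moving along a curve. Up to a negligible event, a high value forces the vector to point almost at the curve, and then there is exactly one excursion. Only textbook facts are quoted.

The ingredients have a history. Poissonization was applied to maximal deviations by Konakov \cite{Kon}, and the bound that we use for it goes back to Prokhorov \cite{Pro}. The geometric picture is that of Hotelling's tube method \cite{Hot}; see Johnstone and Siegmund \cite{JS}, Sun \cite{Sun}, and Diebolt and Posse \cite{DP}. The comparison lemma is a multiplicative form of Lindeberg's replacement argument. Derivative bounds that are stable under small shifts play a similar role in Chernozhukov, Chetverikov and Kato \cite{CCK}, and noise with exponential tails is used to control ratios of probabilities in differential privacy \cite{DMNS}. Much more general relative approximations were recently deduced from high-dimensional central limit theorems by Chernozhukov and Chetverikov \cite{CC}; we do not need them.

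Some assertions of \cite{KP} are false as printed, and we prove them in corrected form. Section~\ref{disc} lists the changes and shows why each is needed. All references to \cite{KP} concern the arXiv text; we have not compared it with the journal version.

Section~\ref{setup} fixes the notation, and Section~\ref{results} states the results. The Gaussian tails are treated in Sections~\ref{stat} and~\ref{leg}, and the limit theorems in Section~\ref{acc}. The reduction to a Gaussian vector is proved in the Appendix.

\section{Set-up}\label{setup}

\head{Basis functions.}
Fix $J\ge1$. Let $\psi=(\psi_0,\dots,\psi_J):[0,1]\to\R^{J+1}$ be one of the following orthonormal systems. In each of them $\psi_0\equiv1$. We write $|\cdot|$ for the Euclidean norm and put $\sigma:=\max_t|\psi(t)|$.
\begin{enumerate}[(i)]
\item Trigonometric basis: $J$ is even, and the functions are $1$, $\sqrt2\cos2\pi jt$, $\sqrt2\sin2\pi jt$ with $1\le j\le J/2$. Here $\sigma^2=J+1$.
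\item Legendre polynomials: $\psi_j(t)=\sqrt{2j+1}\,P_j(2t-1)$. Recall that $P_1(x)=x$, that $P_j(-x)=(-1)^jP_j(x)$, and that $|P_j|\le1=P_j(1)$ on $[-1,1]$. Here $\sigma=J+1$.
\item Haar wavelets: $J=1$, with $\psi_1=-1$ on $[0,1/2)$ and $\psi_1=1$ on $[1/2,1]$. Here $\sigma^2=2$.
\end{enumerate}
The curve $\gamma:=\psi/\sigma$ lies in the unit ball. For $z\in\R^{J+1}$ put
\[
f_z(t):=\langle z,\gamma(t)\rangle,\qquad \|z\|:=\max_{t\in[0,1]}|f_z(t)|.
\]
By orthonormality and the Cauchy--Schwarz inequality, $|z|/\sigma\le\|z\|\le|z|$. Throughout, $Z$ is a standard normal vector in $\R^{J+1}$, and $\Phi$ is the standard normal distribution function.

\head{The estimate.}
Let $D=[a,b)$ with $0<a<b$, and let $\delta=(b-a)/m$. Divide $D$ into the cells $I_p=[x_p,x_p+\delta)$, $p=1,\dots,m$, and put
\[
\Psi_p(x):=\psi\bigl((x-x_p)/\delta\bigr)\,\I\{x\in I_p\},\qquad \xi_i:=X_{i\Delta}-X_{(i-1)\Delta}.
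\]
The projection of $s$ and its estimate are given, for $x\in I_p$, by
\[
\tilde s(x):=\frac1\delta\Bigl\langle\int\Psi_p\,d\nu,\ \Psi_p(x)\Bigr\rangle,
\qquad
\hat s_n(x):=\frac1{T\delta}\sum_{i=1}^n\langle\Psi_p(\xi_i),\Psi_p(x)\rangle .
\]

\head{Assumptions.}
The density $s$ is positive and Lipschitz on $[a,b]$. This is assumed in \cite{FL} and used in \cite[Appendix A.1]{KP}. As in \cite{KP}, for some $q>0$ and all small $\Delta$,
\begin{equation}\label{small}
\sup_{x\in[a,b]}\bigl|\Delta^{-1}\P\{X_\Delta\ge x\}-\nu([x,\infty))\bigr|\le q\Delta .
\end{equation}
The parameters satisfy
\begin{equation}\label{par}
T=n^{\varkappa}\ \text{ with }\varkappa\in(0,1),\qquad m\to\infty,\qquad m^2\le T .
\end{equation}
The last inequality is weaker than the condition $\Lambda_n:=m\sqrt{\ln n}/\sqrt T\to0$ of \cite{KP}. Where indicated, we also require \emph{one} of the following:
\begin{enumerate}[(A)]
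\item $m\Delta\to0$;
\item $s$ is Lipschitz near $[a,b]$ and bounded outside every neighbourhood of $0$.
\end{enumerate}
For $\varkappa\le2/3$, condition (A) follows from $\Lambda_n\to0$, so nothing is added to the hypotheses of \cite{KP}. For $\varkappa>2/3$ the Gumbel limit can fail without an extra condition (Section~\ref{disc}). Condition (B) is the one offered in \cite{FL,KP} to guarantee \eqref{small}, and it covers every $\varkappa\in(0,1)$.

Below, $n$ is large. The positive constants $C,\beta$ may change from line to line. They do not depend on $n$, on the cell, or on the level, and the same holds for the constants in $O(\cdot)$. By \eqref{par}, $\Delta\le m^{-2(1-\varkappa)/\varkappa}$, so every positive power of $\Delta$ is $O(m^{-\beta})$.

\section{Main results}\label{results}

We begin with the reduction to the vector $Z$. Put $M_n:=\sigma^{-1}\sqrt{T\delta}\,\ZZ_n$.

\begin{prop}\label{red}
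Assume (A) or (B). There are numbers $r_p=r_p(n)\ge0$ with
\begin{equation}\label{rp}
\max_p r_p\to0,\qquad \frac1m\sum_{p=1}^m r_p\le Cm^{-\beta},
\end{equation}
such that for all $v\ge1$ we have $\P\{M_n\le v\}=\prod_{p=1}^m(1-H_p(v))+O(\Delta)$, where
\begin{equation}\label{Hp}
e^{-r_p}\,\P\{\|Z\|>(1+r_p)v\}-Cm^{-3}\le H_p(v)\le e^{r_p}\,\P\{\|Z\|>(1-r_p)v\}+Cm^{-3}.
\end{equation}
\end{prop}
\begin{proof}
See the Appendix.
\end{proof}

Next we find the Gaussian tails. Define $g_2:=1/(2\sigma^2)$ and
\[
\begin{array}{llll}
\text{in case (i):}& k:=0,& g_1:=\sqrt{J(J+2)/12},& Q(v):=g_1e^{-v^2/2};\\[3pt]
\text{in cases (ii), (iii):}& k:=1,& g_1:=\sigma\sqrt{2/\pi},& Q(v):=2(1-\Phi(v)).
\end{array}
\]

\begin{thm}\label{tail}
There is $\theta\in(0,1)$ such that, for $v>0$,
\[
\boxed{\ \P\{\max f_Z>v\}=Q(v)+O\bigl(e^{-v^2/(2\theta)}\bigr),\qquad
\P\{\|Z\|>v\}=2Q(v)+O\bigl(e^{-v^2/(2\theta)}\bigr).\ }
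\]
The same holds with $\ge v$ in place of $>v$.
\end{thm}

\begin{proof}
Let $\theta$ be close to $1$, so that $\eta:=\sqrt{2-2\theta}$ is small. Markov's inequality for $e^{\theta|Z|^2/2}$ gives
\begin{equation}\label{ball}
\P\{|Z|>v/\theta\}\le Ce^{-v^2/(2\theta)} .
\end{equation}
Write $\bar z:=z/|z|$. Since $|\gamma|\le1$,
\begin{equation}\label{near}
|z|\le v/\theta\ \text{ and }\ f_z(t)>v
\quad\Longrightarrow\quad \langle\bar z,\gamma(t)\rangle>\theta
\quad\Longrightarrow\quad |\bar z-\gamma(t)|<\eta .
\end{equation}
In Sections~\ref{stat} and~\ref{leg} we use \eqref{near} to exhibit a count $U_v(z)\in\{0,\dots,J+1\}$ with two properties:
\begin{itemize}
\item[(P1)] $\E U_v(Z)=Q(v)$ for almost every $v>0$;
\item[(P2)] if $\eta$ is small enough, then $U_v(z)=\I\{\max f_z>v\}$ whenever $|z|\le v/\theta$.
\end{itemize}
Together with \eqref{ball}, they give the first formula for almost every $v$. By monotonicity of the probability and continuity of $Q$, it extends to all $v$ and to the non-strict inequality.

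Finally, $\gamma_0\equiv1/\sigma$, so for $\eta<1/\sigma$ the conclusion of \eqref{near} forces $z_0>0$. Hence the events $\{\max f_Z>v\}$ and $\{\max f_{-Z}>v\}$ are disjoint on $\{|Z|\le v/\theta\}$. They have equal probabilities and their union is $\{\|Z\|>v\}$. This gives the second formula.
\end{proof}

The variable studied in \cite[Theorem 3.2]{KP} is $\tilde\zeta=\sigma\delta^{-1/2}\max f_Z$. With $x=\sqrt\delta\,u\to\infty$, Theorem~\ref{tail} and the expansion of Mills' ratio give
\[
\P\{\tilde\zeta\ge u\}=g_1x^{-k}e^{-g_2x^2}\bigl(1+\tau(x)\bigr),
\]
where $\tau(x)=O(e^{-\beta x^2})$ in case (i), and $\tau(x)\sim-\sigma^2/x^2$ in cases (ii) and (iii).

We now return to the estimate. In the normalization of \cite{KP}, put
\[
h_1:=g_1(b-a)^{-k/2},\qquad h_2:=g_2(b-a),\qquad
b_m:=\sqrt{\frac{\ln(h_1m)}{h_2}},\qquad
u_m:=b_m+\frac{y-k\ln b_m}{2h_2b_m}.
\]
Note that $M_n=\sqrt{2h_2}\,\sqrt{T/m}\,\ZZ_n$.

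\begin{thm}\label{gumbel}
Assume (A) or (B). Uniformly for $y$ in compact sets,
\[
\boxed{\ \P\Bigl\{\sqrt{T/m}\;\ZZ_n\le u_m\Bigr\}=e^{-2e^{-y}}\bigl(1+R(m)\bigr),\ }
\]
where
\[
R(m)=\frac{y^2e^{-y}+o(1)}{2\ln m}\ \text{ in case (i)},\qquad
R(m)\sim\frac{e^{-y}(\ln\ln m)^2}{8\ln m}\ \text{ in cases (ii), (iii)}.
\]
\end{thm}
\begin{proof}
See Section~\ref{expand}.
\end{proof}

This logarithmic rate is a consequence of the following sharper statement, which is the central result.

\begin{thm}\label{main}
Assume (A) or (B). Let $A_m(u):=\exp\{-2mQ(\sqrt{2h_2}\,u)\}$ for $u\ge0$, and $A_m(u):=0$ for $u<0$. For each of the three bases,
\[
\boxed{\ \sup_{u\in\R}\Bigl|\P\Bigl\{\sqrt{T/m}\;\ZZ_n\le u\Bigr\}-A_m(u)\Bigr|\le Cm^{-\beta}.\ }
\]
In case (i), $A_m(u_m)=\exp\bigl\{-2\exp\{-y-y^2/(4\ln(h_1m))\}\bigr\}$ whenever $u_m\ge0$.
\end{thm}
\begin{proof}
See Sections~\ref{pmain} and~\ref{expand}.
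\end{proof}

Theorems 3.6 and 3.7 of \cite{KP} contain a shift of the level, which accounts for the bias. To recover them, put
\[
B_n:=\Delta\sqrt{Tm}=n^{3\varkappa/2-1}m^{1/2},\qquad B_n':=\sqrt{T/m}\,\sup_D|\tilde s-s|.
\]

\begin{cor}\label{shift}
Fix $c>0$. Neither (A) nor (B) is assumed here.
\begin{enumerate}[(a)]
\item For all $u\in\R$,
\[
A_m(u-cB_n)-Cm^{-\beta}\le\P\bigl\{\sqrt{T/m}\,\ZZ_n\le u\bigr\}\le A_m(u+cB_n)+Cm^{-\beta}.
\]
\item If $B_n\sqrt{\ln m}\to0$, then Theorem~\ref{gumbel} holds with $u_m+cB_n$ in place of $u_m$ and with $O(B_n\sqrt{\ln m})$ added to $R(m)$.
\item We have $\sqrt{T/m}\,|\DD_n-\ZZ_n|\le C(B_n+B_n')$. In particular, if $(B_n+B_n')\sqrt{\ln m}\to0$, then $\P\{\sqrt{T/m}\,\DD_n\le u_m\}\to e^{-2e^{-y}}$.
\end{enumerate}
\end{cor}
\begin{proof}
See Section~\ref{pshift}.
\end{proof}

\section{Stationary case}\label{stat}

For the trigonometric basis we regard $t$ as a point of the circle $\R/\mathbb Z$ and count upcrossings:
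\[
U_v(z):=\#\{t:\ f_z(t)=v,\ f_z'(t)>0\}.
\]
Since $f_z$ is a trigonometric polynomial of degree at most $J/2$, we have $U_v\le J$. Moreover,
\[
|\gamma|\equiv1,\qquad |\gamma'|^2\equiv\omega^2:=\frac2{J+1}\sum_{j=1}^{J/2}(2\pi j)^2=(2\pi g_1)^2,
\]
and hence $\langle\gamma,\gamma'\rangle\equiv0$ and $\langle\gamma,\gamma''\rangle\equiv-\omega^2$.

\head{Proof of (P1).}
This is Rice's formula, and we recall its derivation. The substitution $w=f_z(t)$ on each interval of increase gives
\[
\int_v^\infty U_w(z)\,dw=\int_0^1 f_z'(t)^+\,\I\{f_z(t)>v\}\,dt .
\]
The variables $f_Z(t)$ and $f_Z'(t)$ are independent, centred and normal, with variances $1$ and $\omega^2$. For $z=Z$ the right-hand side therefore has mean $\omega(1-\Phi(v))/\sqrt{2\pi}$. Differentiating in $v$, we get $\E U_v(Z)=\frac{\omega}{2\pi}e^{-v^2/2}=Q(v)$ almost everywhere.

\head{Proof of (P2).}
Let $|z|\le v/\theta$. If $\max f_z\le v$, there is no upcrossing. Suppose that $f_z(t_0)>v$. By \eqref{near}, every $t$ with $f_z(t)>v$ satisfies
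\[
\sqrt2\,\sigma^{-1}\bigl|e^{2\pi\mathrm it}-e^{2\pi\mathrm it_0}\bigr|\le|\gamma(t)-\gamma(t_0)|<2\eta .
\]
So all such $t$ lie in an open arc of length $O(\eta)$ centred at $t_0$. On this arc $|\bar z-\gamma(t)|=O(\eta)$, whence
\[
f_z''(t)/|z|=\langle\gamma(t),\gamma''(t)\rangle+O(\eta)=-\omega^2+O(\eta)<0 .
\]
Thus $f_z$ is strictly concave on the arc, exceeds $v$ at its centre, and is at most $v$ off it. It has exactly one upcrossing. \qed

\section{Legendre polynomials and wavelets}\label{leg}

In these two cases we count endpoints:
\[
U_v(z):=\I\{f_z(0)>v\}+\I\{f_z(1)>v\}.
\]
The vectors $\gamma(0)$ and $\gamma(1)$ have length one, which gives (P1). To prove (P2), let $|z|\le v/\theta$. These two vectors are distinct, so \eqref{near} shows that $U_v(z)\le1$ once $2\eta<|\gamma(0)-\gamma(1)|$. It remains to check that if $f_z(t)>v$ for some $t$, then $f_z>v$ at an endpoint.

\head{Wavelets.} The function $f_z$ takes only the values $f_z(0)$ and $f_z(1)$.

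\head{Legendre polynomials.} Using \eqref{near}, and bounding $P_j^2$ by $1$ for $j\ne1$, we get
\[
\theta^2<|\gamma(t)|^2\le1-12\,t(1-t)/\sigma^2 .
\]
Hence $t$ is within $O(\eta)$ of an endpoint, and by symmetry we may assume that this endpoint is $1$. Then $|\bar z-\gamma(1)|=O(\eta)$, and on $[t,1]$
\[
f_z'/|z|=\langle\gamma(1),\gamma'(1)\rangle+O(\eta).
\]
Each product $\psi_j(1)\psi_j'(1)$ is nonnegative, because $\psi_j^2$ is maximal at $1$. For $j=1$ it equals $6$. So for small $\eta$ the function $f_z$ increases on $[t,1]$, and $f_z(1)>v$. This completes the proof of Theorem~\ref{tail}. \qed

\section{Accompanying laws}\label{acc}

\subsection{Proof of Theorem~\ref{main}}\label{pmain}

We must compare $\P\{M_n\le v\}$ with $e^{-2mQ(v)}$ for $v\ge0$. Both functions are nondecreasing. The second is $O(1/m)$ at $v=\sqrt{\ln m}$ and $1-O(1/m)$ at $v=2\sqrt{\ln m}$. It therefore suffices to consider $v$ between these two values. There
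\[
m^{-2-o(1)}\le Q(v)\le Cm^{-1/2}.
\]
Since $|(\ln Q)'(w)|\le2w$ for $w\ge1$, we have $Q((1\pm r_p)v)=Q(v)\,m^{O(r_p)}$. Substituting Theorem~\ref{tail} into \eqref{Hp}, we obtain
\[
H_p(v)=2Q(v)\,m^{O(r_p)}\bigl(1+O(m^{-\beta})\bigr).
\]
As $\max_p r_p\to0$, we have $H_p(v)\le m^{-1/2+o(1)}$ and $|m^{O(r_p)}-1|\le r_p\,m^{o(1)}$, uniformly in $p$. The second part of \eqref{rp} now gives
\[
-\sum_{p=1}^m\ln\bigl(1-H_p(v)\bigr)=2mQ(v)\bigl(1+O(m^{-\beta})\bigr).
\]
To conclude, use Proposition~\ref{red} and the inequality $|e^{-x(1+r)}-e^{-x}|\le|r|$, valid for $x\ge0$ and $|r|\le1/2$. \qed

\subsection{Expansion of the accompanying laws}\label{expand}

Put $L:=\ln(h_1m)=h_2b_m^2$ and $w:=y-k\ln b_m$. Then $u_m=b_m(1+w/(2L))$ and $h_2u_m^2=L+w+w^2/(4L)$. Consequently,
\begin{align*}
mQ(\sqrt{2h_2}\,u_m)&=h_1m\,u_m^{-k}e^{-h_2u_m^2}\bigl(1+O(k/L)\bigr)\\
&=\exp\Bigl\{-y-\frac{w^2}{4L}\Bigr\}\Bigl(1+\frac w{2L}\Bigr)^{-k}\bigl(1+O(k/L)\bigr).
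\end{align*}
For $k=0$ this is the identity stated in Theorem~\ref{main}. For bounded $y$ and either value of $k$, that theorem yields
\[
R(m)=\frac{e^{-y}w^2}{2L}+O\Bigl(\frac{k|w|}{L}+\frac1{L^2}\Bigr).
\]
Here $w=y$ if $k=0$, and $w\sim-\frac12\ln\ln m$ if $k=1$. This proves Theorem~\ref{gumbel}. \qed

\subsection{Proof of Corollary~\ref{shift}}\label{pshift}

By \eqref{par}, $B_n=m\Delta\sqrt{T/m}\ge m\Delta\sqrt m$.

\textbf{(a)} Along those $n$ for which $m\Delta\le m^{-1/8}$, condition (A) holds and Theorem~\ref{main} applies. For the other $n$ we have $B_n\ge m^{3/8}$, so $A_m(cB_n)=1-O(1/m)$. We use Steps 1 and 2 of Appendix~\ref{pred}, which need neither (A) nor (B). By Lemma~\ref{cov}, the compound Poisson vectors $S_p$ defined there satisfy
\[
\E|S_p|^4\le3(\tr\Sigma_p)^2+\ell^2\tr\Sigma_p\le C(1+m\Delta)^2 .
\]
Markov's inequality gives
\[
\P\bigl\{\sqrt{T/m}\,\ZZ_n>cB_n\bigr\}\le C\Delta+Cm(1+m\Delta)^2B_n^{-4}\le C\Delta+Cm^{-1/2}.
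\]
So both laws have mass $1-O(m^{-\beta})$ on $[0,cB_n]$, which implies (a).

\textbf{(b)} The hypothesis implies (A). Adding $cB_n$ to $u_m$ amounts to adding $2h_2cb_mB_n=O(B_n\sqrt{\ln m})$ to $y$, so Theorem~\ref{gumbel} applies.

\textbf{(c)} Inequality \eqref{parts} below, applied to the coordinates of $\Psi_p$, gives $\sup_D|\E\hat s_n-\tilde s|\le Cm\Delta$. The bound follows from the triangle inequality, and the limit follows as in (b). \qed

\section{Discussion}\label{disc}

Theorem~\ref{tail} corresponds to Theorem 3.2 and Corollary 3.4 of \cite{KP}, Theorem~\ref{gumbel} to Theorem 3.5, and Corollary~\ref{shift} to Theorems 3.6 and 3.7. Theorem~\ref{main} has no shift, covers all three bases, and dispenses with the restriction $J\ge b-a$. Our statements differ from the printed ones in the following points.

\begin{enumerate}
\item \emph{Trigonometric constants.} The system (i) has $J+1$ elements, so the variance factor is $J+1$ where \cite{KP} has $J$. Thus $g_2=1/(2(J+1))$ and $g_1^2=2(J+1)^{-1}\sum_{j\le J/2}j^2$.

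\item \emph{The second term in case (i).} In \cite{KP} the tail contains an additional term $1-\Phi(v)$, which passes into $\tau$, $R(m)$ and $A_m$. Such a term comes from the boundary of an interval, and it is absent on a circle. For $J=2$ this can be checked directly. There $\sqrt3\max f_Z=Z_0+\sqrt{2(Z_1^2+Z_2^2)}$, and conditioning on $Z_0$ gives
\[
\P\{\max f_Z>v\}=\sqrt{2/3}\;e^{-v^2/2}\,\Phi(\sqrt2\,v)+1-\Phi(\sqrt3\,v)=Q(v)+O(e^{-3v^2/2}).
\]

\item \emph{The remainder for $k=1$.} By Section~\ref{expand}, $R(m)$ has order $(\ln\ln m)^2/\ln m$, and not $\ln\ln m/\sqrt{\ln m}$. The conclusion of \cite{KP} that the convergence to the Gumbel law is logarithmic remains true.

\item \emph{The shift.} By Theorem~\ref{gumbel}, the level $u_m+cB_n$ gives the limit $e^{-2e^{-y}}$ only if $B_n\sqrt{\ln m}\to0$. Theorem 3.6 of \cite{KP} therefore needs this condition. In passing from $\ZZ_n$ to $\DD_n$ one must also keep the approximation error $B_n'$.

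\item \emph{The range $\varkappa>2/3$.} Here \eqref{small} and $\Lambda_n\to0$ do not imply the Gumbel limit. Take $D=[3,4)$ and $m=\lfloor n^\alpha\rfloor$ with $1-\varkappa<\alpha<\varkappa/2$. Let $X$ be the compound Poisson process with
\[
s(x)=\I\{3\le x\le4\}+\eps\,(x-3/2)^{\eps-1}\,\I\{3/2<x<5/2\}.
\]
Condition \eqref{small} holds, since two or more jumps occur with probability $O(\Delta^2)$. Two jumps in $(3/2,\,3/2+\delta/2)$ add up to a point of $I_1$, so $\P\{X_\Delta\in I_1\}\ge\Delta^2m^{-2\eps}/C$. The number of increments in $I_1$ is thus binomial with variance at least $T\delta\cdot\Delta m^{1-2\eps}/C$. For small $\eps>0$ the factor $\Delta m^{1-2\eps}$ grows like a power of $n$. The central limit theorem, applied to the zeroth coordinate of $S_1$ in \eqref{cells} below, shows that $M_n/\sqrt{\ln m}\to\infty$ in probability.
\end{enumerate}

\appendix
\section{Reduction to a Gaussian vector}

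\subsection{Normal approximation with a relative error}

Let $Y$ be a random vector in $\R^{J+1}$, independent of everything else, whose density $\phi(y)$ is proportional to $\exp\{-\sqrt{1+|y|^2}\}$.

\begin{lem}\label{rel}
Let $S$ be a centred compound Poisson vector whose L\'evy measure $\Pi$ is carried by the ball $\{|w|\le\ell\}$, and let $\Sigma=\int ww^\top\Pi(dw)$ be its covariance matrix. For every $\eps\ge\ell$ and every Borel set $K$,
\[
e^{-\alpha}\,\P\{\Sigma^{1/2}Z+\eps Y\in K\}\le\P\{S+\eps Y\in K\}\le e^{\alpha}\,\P\{\Sigma^{1/2}Z+\eps Y\in K\},
\]
where $\alpha=C\ell\eps^{-3}\tr\Sigma$ and $C$ depends only on $J$.
\end{lem}

\begin{proof}
The derivatives of $\ln\phi$ of orders one to three are bounded. Hence the derivatives of $\phi$ of these orders are bounded by $C\phi$, and $\phi(y+w)\le C\phi(y)$ for $|w|\le1$. The function
\[
F(x):=\P\{x+\eps Y\in K\}=\eps^{-J-1}\int_K\phi\bigl((y-x)/\eps\bigr)\,dy
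\]
therefore has bounded derivatives up to order three, and
\begin{equation}\label{self}
|\nabla^3F(x+w)|\le C\eps^{-3}F(x)\qquad\text{for }|w|\le\eps .
\end{equation}
Let $S(t)$ be the L\'evy process with $S(1)=S$, and let $W(t)$ be an independent Brownian motion with covariance $\Sigma$. For $t\in[0,1]$ put $V_t:=S(t)+W(1-t)$ and $G(t):=\E F(V_t)$. The derivative of $G$ is given by the difference of the two generators:
\[
G'(t)=\E\int\Bigl[F(V_t+w)-F(V_t)-\langle\nabla F(V_t),w\rangle-\tfrac12\langle\nabla^2F(V_t)w,w\rangle\Bigr]\Pi(dw).
\]
By Taylor's formula and \eqref{self},
\[
|G'(t)|\le C\eps^{-3}\,G(t)\int|w|^3\,\Pi(dw)\le\alpha\,G(t).
\]
Hence $e^{-\alpha}G(0)\le G(1)\le e^\alpha G(0)$, which is the assertion.
\end{proof}

\subsection{Covariance matrices}

Let $\mu:=\Delta^{-1}\P\{X_\Delta\in\cdot\,\}$. By \eqref{small}, $|(\mu-\nu)([x,x'))|\le2q\Delta$ for $a\le x<x'\le b$. Integration by parts gives, for a right-continuous function $f$ of total variation $V(f)$ on $I_p$,
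\begin{equation}\label{parts}
\Bigl|\int_{I_p}f\,d(\mu-\nu)\Bigr|\le2q\Delta\bigl(\sup|f|+V(f)\bigr).
\end{equation}
Define
\[
\Sigma_p:=\frac1{\delta s(x_p)}\int\Psi_p\Psi_p^\top\,d\mu ,
\]
and let $\rho_p$ be the operator norm of $\Sigma_p-\mathrm{Id}$.

\begin{lem}\label{cov}
We have $\max_p\rho_p\le C(m^{-1}+m\Delta)$ and $m^{-1}\sum_p\rho_p\le C(m^{-1}+\sqrt\Delta)$. Under (B) we also have $\max_p\rho_p\le C(m^{-1}+\sqrt\Delta)$.
\end{lem}

\begin{proof}
With $\nu$ in place of $\mu$, the matrix $\Sigma_p$ would be $\mathrm{Id}+O(1/m)$, because $\psi$ is orthonormal and $s$ is positive and Lipschitz. So \eqref{parts} gives the first bound. We also get
\begin{equation}\label{tv}
\rho_p\le C\bigl(m^{-1}+m\,|\mu-\nu|(I_p)\bigr).
\end{equation}

As in \cite[Appendix A]{FL}, we separate the large jumps. Fix $r\in(0,a)$, and put $s_r(x):=s(x)\I\{|x|>r\}$ and $\lambda:=\int s_r$. Then $X_\Delta$ is the sum of a compound Poisson variable with L\'evy density $\Delta s_r$ and an independent variable $X'$, which collects the drift, the Brownian part and the small jumps. We have $\E(X')^2\le C\Delta$. Write $\mu=\mu_0+\mu_1+\mu_2$, according to whether the number of large jumps is zero, one, or more. The measure $\mu_1$ has density $e^{-\lambda\Delta}\,\E s_r(x-X')$.

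For every real $w$,
\[
\int_D\bigl(s(x)-s_r(x-w)\bigr)^+dx\le C|w| .
\]
Indeed, the integrand is $O(|w|)$ when $x-w\in D$, and it is bounded on the rest of $D$, which has length at most $|w|$. Therefore $(\nu-\mu)^+(D)\le(\nu-\mu_1)^+(D)\le C\sqrt\Delta$, and
\[
|\mu-\nu|(D)=(\mu-\nu)(D)+2(\nu-\mu)^+(D)\le C\sqrt\Delta .
\]
Summing \eqref{tv} over $p$ gives the second bound.

Under (B), $|s_r(x-w)-s(x)|\le C|w|$ for all $x\in D$ and $w\in\R$. So $\mu_1$ has density $s+O(\sqrt\Delta)$ on $D$. Since $s_r$ is bounded, $\mu_2$ has density $O(\Delta)$. Finally, the L\'evy--Khintchine formula gives $\ln\E e^{tX'}\le C\Delta e^{2rt}$ for $t\ge0$. Markov's inequality with $e^{2rt}=1/\Delta$ yields
\[
\mu_0(D)\le\Delta^{-1}\P\{X'\ge a\}\le C\Delta^{a/(2r)-1},
\]
which is $O(m^{-2})$ if $r$ is chosen small enough. Now \eqref{tv} gives the third bound.
\end{proof}

\subsection{Proof of Proposition~\ref{red}}\label{pred}

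\textbf{1.} \emph{One vector per cell.} Put
\[
S_p:=\frac1{\sqrt{T\delta s(x_p)}}\Bigl(\sum_{i=1}^n\Psi_p(\xi_i)-T\int\Psi_p\,d\mu\Bigr).
\]
For $x=x_p+\delta t\in I_p$ we have $\hat s_n(x)-\E\hat s_n(x)=\sigma\sqrt{s(x_p)/(T\delta)}\,f_{S_p}(t)$. Hence
\begin{equation}\label{cells}
M_n=\max_pM_{n,p},\qquad
M_{n,p}:=\sup_{0\le t<1}\sqrt{\frac{s(x_p)}{s(x_p+\delta t)}}\;|f_{S_p}(t)|=\bigl(1+O(1/m)\bigr)\|S_p\|,
\end{equation}
with a nonrandom constant in the $O$-term.

\medskip\noindent
\textbf{2.} \emph{Poissonization.} The number of increments in $D$ is binomial with parameters $n$ and $\varpi:=\P\{X_\Delta\in D\}=O(\Delta)$. Given this number, these increments are independent and have a fixed law. We replace the number by a Poisson variable with the same mean.

If $N_t$ denotes a Poisson variable with mean $t$, Stirling's formula gives, for $0\le j\le n$,
\[
\frac{\binom nj\varpi^j(1-\varpi)^{n-j}}{\P\{N_{n\varpi}=j\}}
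=\frac{\P\{N_{n(1-\varpi)}=n-j\}}{\P\{N_n=n\}}
\le\frac{1+O(1/n)}{\sqrt{1-\varpi}}=1+O(\Delta).
\]
Here the numerator of the middle fraction was bounded by its value at the mode. So the replacement changes the probability of any event by $O(\Delta)$.

From now on the points in $D$ form a Poisson process with intensity $T\mu$. The vectors $S_p$ are then independent, which gives the product formula with $H_p(v):=\P\{M_{n,p}>v\}$. Each $S_p$ is a centred compound Poisson vector with covariance $\Sigma_p$. By \eqref{par}, its jumps are bounded by $\ell:=C(T\delta)^{-1/2}\le Cm^{-1/2}$.

\medskip\noindent
\textbf{3.} \emph{Adding and removing the noise.} Under (A) or (B), Lemma~\ref{cov} gives $\max_p\rho_p\to0$. Take $\eps:=m^{-1/8}$. Then Lemma~\ref{rel} applies to $S_p$ with $\alpha\le C\eps$. Put $\eps':=6\eps\ln m$. Since $\E e^{|Y|/2}<\infty$, we have $\P\{\|\eps Y\|>\eps'\}\le Cm^{-3}$. Therefore, for every real $w$,
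\begin{align*}
\P\{\|S_p\|>w\}&\le\P\{\|S_p+\eps Y\|>w-\eps'\}+Cm^{-3}\\
&\le e^{C\eps}\,\P\{\|\Sigma_p^{1/2}Z+\eps Y\|>w-\eps'\}+Cm^{-3}\\
&\le e^{C\eps}\,\P\{\|\Sigma_p^{1/2}Z\|>w-2\eps'\}+Cm^{-3}.
\end{align*}
The same inequalities hold with $S_p$ and $\Sigma_p^{1/2}Z$ interchanged. Furthermore,
\[
\|\Sigma_p^{1/2}z-z\|\le\rho_p|z|\le\sigma\rho_p\|z\| .
\]
For $v\ge1$, these bounds and \eqref{cells} give \eqref{Hp} with $r_p:=C(\rho_p+\eps')$. Lemma~\ref{cov} gives \eqref{rp}. \qed

\begin{thebibliography}{99}

\bibitem{BR} P. J. Bickel and M. Rosenblatt (1973). On some global measures of the deviations of density function estimates. \emph{Ann. Statist.} \textbf{1}, 1071--1095.

\bibitem{CC} V. Chernozhukov and D. Chetverikov (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.

\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} \textbf{41}, 2786--2819.

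\bibitem{DP} J. Diebolt and C. Posse (1996). On the density of the maximum of smooth Gaussian processes. \emph{Ann. Probab.} \textbf{24}, 1104--1129.

\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography}, Lecture Notes in Comput. Sci. \textbf{3876}, 265--284.

\bibitem{FL} J. E. Figueroa-L\'opez (2011). Sieve-based confidence intervals and bands for L\'evy densities. \emph{Bernoulli} \textbf{17}, 643--670.

\bibitem{Hot} H. Hotelling (1939). Tubes and spheres in $n$-spaces, and a class of statistical problems. \emph{Amer. J. Math.} \textbf{61}, 440--460.

\bibitem{JS} I. Johnstone and D. Siegmund (1989). On Hotelling's formula for the volume of tubes and Naiman's inequality. \emph{Ann. Statist.} \textbf{17}, 184--194.

\bibitem{KK} K. Kato and D. Kurisu (2017). Bootstrap confidence bands for spectral estimation of L\'evy densities under high-frequency observations. arXiv:1705.00586.

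\bibitem{Kon} V. D. Konakov (1979). Complete asymptotic expansions for the maximum deviation of the empirical density function. \emph{Theory Probab. Appl.} \textbf{23}, 475--489.

\bibitem{KP} V. Konakov and V. Panov (2014). Convergence rates of maximal deviation distribution for projection estimates of L\'evy densities. arXiv:1411.4750. Journal version: Sup-norm convergence rates for L\'evy density estimation, \emph{Extremes} \textbf{19} (2016), 371--403.

\bibitem{KPP} V. Konakov, V. Panov and V. Piterbarg (2020). Extremes of Gaussian non-stationary processes and maximal deviation of projection density estimates. arXiv:2005.11249.

\bibitem{Pit} V. I. Piterbarg (1996). \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. Amer. Math. Soc., Providence.

\bibitem{Pro} Yu. V. Prokhorov (1953). Asymptotic behavior of the binomial distribution. \emph{Uspekhi Mat. Nauk} \textbf{8}(3), 135--142.

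\bibitem{Sun} J. Sun (1993). Tail probabilities of the maxima of Gaussian random fields. \emph{Ann. Probab.} \textbf{21}, 34--71.

\end{thebibliography}

\end{document}
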